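# Prompt-Private Multi-Bit Distortion-Free Watermarking at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-bit watermark is meant to give the holder of its key some meta-information about a text. We show that distortion-free watermarks also give away information about the prompt that the text alone does not reveal, and we determine the cost of preventing this. Suppose that the model has min-entropy $\zeta$ per token, that the decoder has neither the model nor the prompt, and that the payload is $r\zeta$ bits per token. To keep the bit error rate and the leakage per token below $2^{-\lambda}$, the optimal expected number of model calls per token is

$$\Theta\!\left(1+\frac{\lambda r^2}{1-r}\right).$$

The lower bound holds for every black-box encoder. The upper bound is attained by an exactly distortion-free particle sampler that works on the original vocabulary and is decoded with one hash evaluation per message bit. At a fixed $r$, the standard hash-and-reject method needs exponentially many calls in $\lambda$. The same law governs watermarks that must remain distortion-free, for a random payload, after the key is disclosed.

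## 1 Introduction

Text written by large language models (LLMs) is hard to tell apart from human writing, and watermarking has become a leading way to establish its origin. The scheme of Kirchenbauer et al. (2023) does so by biasing the output distribution. The schemes of Aaronson (2023), Christ et al. (2024) and Kuditipudi et al. (2024) instead correlate the sampling randomness with a secret key.

For forensic use, the watermark should also carry data such as a model version or a time stamp. Kordi Boroujeny et al. (2024) proposed Distribution Interval Shift Coding (DISC) for this purpose and asked for six properties:

- I. distortion-freeness;
- II. few false alarms;
- III. reliable detection;
- IV. a multi-bit payload;
- V. a low bit error rate (BER);
- VI. efficient decoding.

They left larger payloads and the removal of binarization to future work. Zamir (2024) embeds a payload proportional to the entropy. Gilani et al. (2026) characterize the capacity of token-by-token embedding for i.i.d. next-token distributions, and Guo et al. (2026) treat encoders that see a block of distributions in advance.

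Property I is an average over the key. It says nothing about the auditor or platform that reads the payload, because that party holds the key. In DISC, the key holder can replay the sampler on a guessed prompt and check the guess against the text. Prompts often contain private documents, so we add a seventh property:

- VII. **Prompt privacy:** the key and the message reveal a negligible amount about the prompt beyond what the text already reveals.

We determine, up to constant factors, how many model calls property VII costs (Theorem 2.4). Let $r$ be the fraction of the min-entropy used for payload, and let $2^{-\lambda}$ be the permitted leakage per token. The cost is $\Theta(1+\lambda r^2/(1-r))$ calls per token. This has three consequences.

1. A scheme with positive rate and a bounded number of calls per token leaks, for some family of prompts, an amount linear in the text length.
2. With a constant number of calls per token, the best private rate has order $1/\sqrt\lambda$.
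3. All but a fraction $\epsilon$ of the min-entropy can be used privately with $\Theta(\lambda/\epsilon)$ calls per token.

The closest earlier construction is hash-and-reject (Hopper et al., 2002; von Ahn & Hopper, 2004; Fairoze et al., 2023), which resamples a block until its hash equals the next message bits. By the leftover hash lemma, it is private when each block has $\Theta(\lambda)$ bits of entropy to spare. Its cost is exponential in the number of bits per block. It therefore reaches only $r=O(1/\lambda)$ at constant cost and $r=O(\log\lambda/\lambda)$ at polynomial cost. Table 1 summarizes the comparison.

**Table 1.** Schemes at a fixed payload fraction $r$. **A:** token-by-token distortion-free schemes, at the rates they support. **B:** hash-and-reject. The leakage entry for A follows from Theorem 3.2.

| | A | B | This work |
|---|---|---|---|
| calls per token | $1$ | $2^{\Theta(\lambda r/(1-r))}$ | $\Theta(1+\lambda r^2/(1-r))$ |
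| worst-case leakage per token | $\Omega(1)$ | $2^{-\lambda}$ | $2^{-\lambda}$ |
| polynomial cost | ✓ | ✗ | ✓ |
| **prompt-private** | ✗ | ✓ | ✓ |

Other work on watermark privacy has different aims. Chen et al. (2026) control which parts of a payload a verifier can read, and Luan et al. (2026) hide the text from a detection service. Han & Hashimoto (2026) keep the distribution for a given key close to the unwatermarked one. Kim et al. (2026) also bound the distortion for each key, and show that zero distortion for every key and message forces zero capacity. Our leakage measure is related to state masking (Merhav & Shamai, 2007), where the encoder learns the state at no cost. Dedić et al. (2009) lower-bound the number of samples needed for steganography, without a privacy requirement toward the receiver.

Section 2 gives the definitions and the main theorem. Section 3 presents the lower bound, Section 4 presents the scheme, and Section 5 concludes. The proofs are in the appendices.

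## 2 Preliminaries

Logarithms are base 2 and information is measured in bits. We write $w_{[t]}$ for the first $t$ tokens of a string $w$, and $x_+=\max(x,0)$. Texts have a fixed length $L$ over a finite vocabulary $\mathcal V$.

**Definition 2.1 (Language model).** A prompted model $p$ assigns a next-token distribution $p(\cdot\mid u)$ to each string $u$ with $|u|<L$. A *call* returns this entire distribution for one chosen $u$. The class $\mathcal P(\zeta,\kappa)$ consists of the models for which every continuation $v$ of every prefix $u$ satisfies

$$p(v\mid u)\le \kappa\,2^{-\zeta|v|}. \tag{1}$$

For $\kappa=1$, this is the min-entropy assumption customary in steganography. Larger $\kappa$ permits deterministic stretches.

**Definition 2.2 (Watermarking scheme).** A scheme has a random key $K$, an encoder and a decoder. The encoder receives $K$ and a message $M\in\{0,1\}^m$. It may use private coins, accesses the model and prompt only through adaptive calls, and outputs $W\in\mathcal V^L$. The decoder estimates $M$ from $(K,W)$. The scheme is *distortion-free for $p$* if, for every message, $W$ has law $p$ when averaged over the key and the coins.

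Unless stated otherwise, $M$ is uniform, and the key, message and prompt are independent.

**Definition 2.3 (Leakage and fixed-key distortion).** Let $\alpha$ be a finitely supported random prompt with associated model $p_\alpha$. The *leakage* is

$$I(\alpha;K,M\mid W)=I(\alpha;W,K,M)-I(\alpha;W).$$

The *fixed-key distortion* for a model $p$ is $\mathsf E_K\,\mathrm{KL}(P_{W\mid K}\,\|\,p)$.

For a distortion-free scheme, $I(\alpha;W)$ is exactly what an unwatermarked text reveals. The leakage is thus the information that the watermark adds.

Let $N^*(r,\lambda,L)$ be the infimum of the numbers $N$ for which some scheme with $m\ge r\zeta L$ satisfies both of the following conditions.

- **(a)** For every $p\in\mathcal P(\zeta,\kappa)$, it is distortion-free, has BER at most $2^{-\lambda}$, and makes at most $NL$ calls in expectation.
- **(b)** For every random prompt whose models lie in $\mathcal P(\zeta,\kappa)$, its leakage is at most $2^{-\lambda}L$.

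**Theorem 2.4.** *Fix $\zeta>0$ and $\kappa\ge2$, and let $|\mathcal V|\ge3^{\lceil\zeta\rceil}$. There is a constant $C=C(\zeta,\kappa)$ such that, whenever*

$$0<r<1,\qquad \lambda\ge C\log\frac{2}{1-r},\qquad L\ge\frac{C\lambda}{(1-r)^2}, \tag{2}$$

*we have*

$$\frac1C\left(1+\frac{\lambda r^2}{1-r}\right)\le N^*(r,\lambda,L)\le C\left(1+\frac{\lambda r^2}{1-r}\right).$$

*The same bounds hold if (b) is replaced by the condition that the fixed-key distortion is at most $2^{-\lambda}L$ for every $p\in\mathcal P(\zeta,\kappa)$. They also hold for a binary vocabulary if $\zeta\le1/2$ and $\kappa\ge4$.*

Taking $\lambda=\lambda_0+\log L$ bounds the leakage of the whole text by $2^{-\lambda_0}$.

## 3 Leakage of Distortion-free Watermarking

### 3.1 Watermarking with a mapping rule

A mapping rule, in the sense of Kordi Boroujeny et al. (2024), selects each token as a function of the next-token distribution, the message and a keyed random number.

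**Proposition 3.1.** *If $W$ is a function of $(\alpha,K,M)$, then*

$$I(K,M;W)+I(\alpha;K,M\mid W)=H(W\mid\alpha).$$

Indeed, both sides equal $I(K,M;\alpha,W)$. Thus a mapping rule converts into leakage all the entropy that does not become evidence or payload for the decoder.

For example, consider DISC with an independent keyed uniform $y_t$ at each position. It outputs 1 when $(y_t-\delta_M)\bmod1$ is below the model's probability of a 1. Suppose two prompts generate i.i.d. bits with means $1/2$ and $1/2+10/L$. By Pinsker's inequality, the two text distributions are within total variation distance $15/\sqrt L$. With probability at least $1-e^{-10}$, however, some shifted $y_t$ falls between the two means. That single position tells the key holder which prompt was used.

### 3.2 Watermarking with lookahead

An encoder could try to avoid leakage by using private coins and examining several continuations. We bound what any such encoder can achieve on the following *ternary family*.

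For every $u\in\{1,2,3\}^{<n}$, choose a forbidden symbol $\theta_u$ independently and uniformly. The prompt is $\theta=(\theta_u)$, and $p_\theta(\cdot\mid u)$ is uniform on the two other symbols. Each model has exactly one bit of entropy per token. Related flat models, whose distributions depend on the position rather than the prefix, appear in Dedić et al. (2009) and Gilani et al. (2026).

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $0<\rho<1$, $\lambda\ge C_0\log\frac2{1-\rho}$ and $n\ge\frac\lambda{1-\rho}$. Suppose that an encoder is distortion-free on the ternary family, makes at most $Nn$ calls in expectation, and satisfies*

$$I(K,M;W)\ge\rho n,\qquad I(\theta;K,M\mid W)\le2^{-\lambda}n.$$

*Then*

$$N\ge\frac1{C_0}\left(1+\frac{\lambda\rho^2}{1-\rho}\right).$$

The theorem does not refer to a decoder, so it also applies to zero-bit watermarks.

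The proof is in Appendix A, and its idea is as follows. At each prefix, the key and message favor some next symbol. If the leakage is small, then the forbidden symbol is nearly uniform over the two symbols that were not written, even given the key. Along the output, the favored symbol must therefore be forbidden less often than chance predicts. Over $d$ positions, the encoder has to enter a subtree with a surplus of $\Omega(\rho d)$ favorable nodes.

However, $q$ calls can locate an expected surplus of only $O(\sqrt q)$. This step uses the idea behind the decision-tree inequality of O'Donnell & Servedio (2007), and it gives $\Omega(\rho^2d)$ calls per token. A pruning argument allows $d$ to be of order $\lambda/(1-\rho)$.

## 4 Prompt-Private Multi-Bit Watermarking

We aim for an output law close to $p(w)\,g(K,M,w)$, where $g$ does not depend on the model. The factor $g$ then cancels from likelihood ratios between prompts. We obtain this form by conditioning the model on hash values of successive prefixes.

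Set

$$\Lambda=\lceil4\lambda\rceil,\quad J=\left\lceil\frac{8\Lambda r}{1-r}\right\rceil,\quad \gamma=\frac\Lambda J,\quad J'=\max(J,\sqrt\Lambda),\quad \mu=\kappa2^\zeta J',\quad i_{\max}=\lceil\log_{256}\Lambda\rceil.$$

The text is divided into blocks of length $\ell$, each carrying $J$ bits. As in Christ et al. (2024) and DISC, a block begins with a freely sampled chunk $R$. The chunk length $t_0$ and the checkpoints $t_1,\dots,t_J$ are

$$t_0=\lceil\Lambda/\zeta\rceil,\qquad t_j=t_0+\left\lceil\frac{\Lambda+j(1+\gamma)}\zeta\right\rceil,\qquad \ell=t_J.$$

Checkpoints may coincide when $\zeta>1$. The key consists of independent fair bits $F_b(j,u)$, called *labels*, indexed by a block number $b$, a checkpoint $j$ and a string $u\in\mathcal V^{t_j}$.

Within a block, $p$ denotes the model conditioned on the earlier blocks. A trial maintains distinct strings $u$, called *particles*, with positive weights $\nu(u)$. Their current total weight is $S$. We assume exact arithmetic on probabilities.

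**Algorithm 1: One trial for block $b$**

1. Sample $R\in\mathcal V^{t_0}$ from $p$. Call the trial *blind* if an earlier trial of this block drew the same $R$. Start with one particle $R$ of weight 1, at level $i=0$.
2. For $j=1,\dots,J$:
   - For $t=t_{j-1},\dots,t_j-1$:
     - **Merge.** Put $\tau=2^{\zeta(t_j-t)}/(256^i\mu)$. While two particles have weights below $\tau$, keep one of the two with probability proportional to its weight, and give it their combined weight.
     - **Extend.** Call the model on each particle $u$. Replace $u$ by its one-token extensions $uy$ of positive probability, with weights $\nu(u)p(y\mid u)$.
   - **Test.** If the trial is not blind and $S\le16$, double the weight of every particle with $F_b(j,u)=M_{b,j}$ and delete the others.
   - **Refine.** While $i<i_{\max}$ and $S>2-2^{-(i+1)}$, increase $i$ by one.
3. Output each particle $u$ with probability $\nu(u)/32$. Reject with the remaining probability.

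Only tests change $S$. Hence $S\le32$ throughout, and step 3 is well defined.

**Algorithm 2: Encoder**

1. For each of the $\lfloor L/\ell\rfloor$ blocks, run at most $32\Lambda$ trials and take the first output.
2. If every trial rejects, sample that block directly from $p$.
3. After the last block, sample the remaining tokens directly from $p$.

**Algorithm 3: Decoder**

1. If block $b$ of the text is $x$, return $\hat M_{b,j}=F_b(j,x_{[t_j]})$ for $j=1,\dots,J$.

Several ingredients are standard. Particle methods on trees go back at least to Aldous & Vazirani (1994). The merge is the pivotal method of Deville & Tillé (1998), applied only to light particles as in Fearnhead & Clifford (2003). Golowich et al. (2026) study particle filtering combined with rejection for LLM inference.

The refinement step is what gives the optimal cost. The total weight must stay bounded except with exponentially small probability, and a population large enough to ensure this from the start would be too expensive. The trial enlarges its population only after the total weight has begun to rise. The threshold $\tau$ also keeps the population small between distant checkpoints.

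**Theorem 4.1.** *Fix $\zeta>0$, $\kappa\ge1$ and any vocabulary, and assume (2) with $C=C(\zeta,\kappa)$ large enough. The scheme embeds $m\ge r\zeta L$ bits and is distortion-free for every model. There is a positive function $g(K,M,w)$, independent of the model, with*

$$\mathsf E_K\,g(K,M,w)=1\ \text{ for all }M,w,\qquad \mathsf E_M\,g(K,M,w)=1\ \text{ for all }K,w,$$

*such that the following hold for every $p\in\mathcal P(\zeta,\kappa)$ and every fixed message.*

1. *The expected number of calls is at most $C\left(1+\frac{\lambda r^2}{1-r}\right)L$.*
2. *Each block is decoded correctly with probability at least $1-2^{-\lambda}$.*
3. *The output law $P_p(\cdot\mid K,M)$ satisfies*

$$\mathsf E\log\frac{P_p(W\mid K,M)}{p(W)\,g(K,M,W)}\le2^{-\lambda}L. \tag{3}$$

**Corollary 4.2.** *Suppose that one key is used for $q$ texts with independent uniform messages. Let the prompts have any joint law, independent of the key and messages, with models in $\mathcal P(\zeta,\kappa)$. Then the joint leakage and the joint fixed-key distortion are each at most $q2^{-\lambda}L$. For one text and any message law, even one that depends on the prompt, $I(\alpha;K\mid W,M)\le2^{-\lambda}L$.*

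Both results are proved in Appendix B, and together they give the upper bounds in Theorem 2.4. For properties II and III, set $k$ of the message bits to zero and check them when decoding. A text independent of the key passes this check with probability $2^{-k}$.

The key need not be a full random table. A block reads at most

$$k_0=32\Lambda J\,|\mathcal V|\,(1+32\mu\,256^{i_{\max}})$$

labels. Each expectation over labels used in the proof concerns at most one run of a block or two trials. Each $F_b$ can therefore be drawn independently from a $\lceil k_0\rceil$-wise independent family. This gives polynomial key size and running time without a cryptographic assumption.

## 5 Conclusion

A distortion-free watermark can use nearly all of the min-entropy for payload while adding almost nothing to what its reader knows about the prompt. The optimal cost is $\Theta(1+\lambda r^2/(1-r))$ model calls per token. The same cost is necessary and sufficient for the watermark to remain distortion-free, with a random payload, once its key is known.

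Our constants are large, and we have not implemented the scheme. The cost, decoding and privacy guarantees rely on the worst-case entropy condition (1). The lower bound concerns black-box encoders and statistical privacy. A substituted token affects only its own block, but the scheme does not correct edits. It remains open whether the same cost suffices with efficient decoding after a constant fraction of edits.

## References

- Aaronson, S. Watermarking of large language models. Talk, Simons Institute, 2023.
- Aldous, D. and Vazirani, U. "Go with the winners" algorithms. *FOCS*, 1994.
- Chen, X., Li, X., Xie, Y., and Long, Q. Selective disclosure watermarking for large language models. arXiv:2607.05353, 2026.
- Christ, M., Gunn, S., and Zamir, O. Undetectable watermarks for language models. *COLT*, 2024.
- Dedić, N., Itkis, G., Reyzin, L., and Russell, S. Upper and lower bounds on black-box steganography. *J. Cryptology*, 2009.
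- Deville, J.-C. and Tillé, Y. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
- Fairoze, J., et al. Publicly-detectable watermarking for language models. arXiv:2310.18491, 2023.
- Fearnhead, P. and Clifford, P. On-line inference for hidden Markov models via particle filters. *JRSS B*, 2003.
- Gilani, A., et al. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235, 2026.
- Golowich, N., et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- Guo, S., Kann, T., Baluta, T., and Bloch, M. R. Covert multi-bit LLM watermarking: An information theory and coding approach. arXiv:2605.16709, 2026.
- Han, E. L. and Hashimoto, T. Reconciling privacy with provenance for language model watermarks. arXiv:2611.06100, 2026.
- Hopper, N., Langford, J., and von Ahn, L. Provably secure steganography. *CRYPTO*, 2002.
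- Kim, B. D., et al. SimpleMark: Fast multi-bit text watermarking under f-divergence constraints. arXiv:2610.05712, 2026.
- Kirchenbauer, J., et al. A watermark for large language models. *ICML*, 2023.
- Kordi Boroujeny, M., Jiang, Y., Zeng, K., and Mark, B. Multi-bit distortion-free watermarking for large language models. arXiv:2402.16578, 2024.
- Kuditipudi, R., Thickstun, J., Hashimoto, T., and Liang, P. Robust distortion-free watermarks for language models. *TMLR*, 2024.
- Luan, X., et al. VOW: Verifiable and oblivious watermark detection for large language models. arXiv:2604.27666, 2026.
- Merhav, N. and Shamai, S. Information rates subject to state masking. *IEEE Trans. Inf. Theory*, 2007.
- O'Donnell, R. and Servedio, R. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
- von Ahn, L. and Hopper, N. Public-key steganography. *EUROCRYPT*, 2004.
- Zamir, O. Excuse me, sir? Your language model is leaking (information). arXiv:2401.10360, 2024.

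## Appendix A. Leakage of Distortion-free Watermarking

### A.1 Part 1: Windows and queries

Write $Z=(K,M)$ and regard ternary strings as nodes of a tree. A call at $u$ is a query to $\theta_u$.

The encoder almost surely queries every proper prefix of $W$. Otherwise, we could change an unqueried $\theta_u$ so that it forbids the next output symbol. The run would be unchanged, contradicting distortion-freeness. In particular, $N\ge1$.

Fix an integer $1\le d\le n$ and a real number $s>0$. Partition the depths $0,\dots,n-1$ into consecutive windows $[a,b)$ of length $d$, with the last possibly shorter. There are between $n/d$ and $2n/d$ windows. The *root* of a node $u$ with depth in $[a,b)$ is $u_{[a]}$. An extension $u$ of $v$ is *live from $v$* if no step from $v$ to $u$ is forbidden. A node is *live* if it is live from its root.

We modify the encoder without changing its output. Before it queries $u$, it walks from the root of $u$ toward $u$, querying unknown nodes until it reaches $u$ or finds a forbidden step. Each additional query ends its walk at a forbidden step with conditional probability $1/3$. The expected number of additional queries is therefore at most $3Nn$.

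Now the encoder knows whether a node is live before querying it. If $q_a$ is the expected number of distinct nodes queried in the window $[a,b)$, then

$$\sum_a q_a\le4Nn. \tag{4}$$

Let $Q$ be the law of $W$ given $Z$, with $\theta$ averaged out. Let $Q_v(u)$ be the conditional probability under $Q$ of reaching $u$ from its prefix $v$. At prefixes of probability zero, take the next symbol to be uniform. Note that $Q$ depends only on $Z$.

**Lemma A.1.** *For $a\le t<b$ and $t\le t'\le b$, and for $v$ of depth $t$, put*

$$G_{t'}(v)=(3/2)^{t'-t}\sum_{\substack{|u|=t'\\ u\text{ live from }v}}Q_v(u).$$

*Then $\mathsf E\,G_{t'}(W_{[t]})\le q_a$.*

*Proof.* Let $A_v$ be the set of extensions of $v$ with depth in $[t,b)$, including $v$ itself. Given $Z$, the variable $G_{t'}(v)$ depends only on $\theta$ inside $A_v$. Its conditional mean is 1, since each $u$ is live from $v$ with probability $(2/3)^{t'-t}$.

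Whether the encoder ever queries $A_v$ depends only on $Z$, its coins and $\theta$ outside $A_v$. The set $A_{W_{[t]}}$ is always queried, and the sets $A_v$ are disjoint. Hence

$$\mathsf E\,G_{t'}(W_{[t]})\le\sum_v\mathsf E\big[\mathbb 1\{A_v\text{ queried}\}\,G_{t'}(v)\big]=\sum_v\mathsf P\{A_v\text{ queried}\}\le q_a.\qquad\square$$

### A.2 Part 2: Pruning

Call a node $u$ with root $v$ *heavy* if $(3/2)^{|u|-|v|}Q_v(u)\ge2^{-s}$. Put $B=4Nd^22^s$. Call a depth $t\in[a,b)$ *crowded* if $W_{[a]}$ has more than $B$ live heavy extensions of depth $t$.

**Lemma A.2.** *We have $\sum_t\mathsf P\{t\text{ crowded}\}\le n/d$ and $\sum_t\mathsf P\{W_{[t]}\text{ not heavy}\}\le\eta n$, where*

$$\eta=\min\left\{2^{d-s},\ \frac{(1-\rho)d+4\log(1+4Nd)}s\right\}.$$

*Proof.* The number of live heavy extensions is at most $2^sG_t(W_{[a]})$. By Lemma A.1, depth $t$ is crowded with probability at most $2^sq_a/B$. Summing and using (4) proves the first claim.

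A root has $3^{t-a}$ extensions of depth $t$. Those that are not heavy have total $Q$-probability at most $3^{t-a}(2/3)^{t-a}2^{-s}\le2^{d-s}$. This gives the first bound in $\eta$.

For the second, define

$$Y_{t,t'}=\log\big((3/2)^{t'-t}Q_{W_{[t]}}(W_{[t']})\big).$$

No step of $W$ is forbidden, so $2^{Y_{t,t'}}\le G_{t'}(W_{[t]})$. Jensen's inequality gives $\mathsf E(Y_{t,t'})_+\le\log(1+q_a)$. Since $-Y_{a,t}=Y_{t,b}-Y_{a,b}$,

$$\mathsf E(-Y_{a,t})_+\le\mathsf E(Y_{t,b})_++\mathsf E(Y_{a,b})_+-\mathsf EY_{a,b}\le2\log(1+q_a)-\mathsf EY_{a,b}=:e_a.$$

Thus $e_a\ge0$, and $W_{[t]}$ fails to be heavy with probability at most $e_a/s$.

After averaging over $\theta$, the text is uniform on $\{1,2,3\}^n$. Consequently,

$$\sum_a\mathsf EY_{a,b}=n\log(3/2)-H(W\mid Z)=I(Z;W)-n\ge-(1-\rho)n.$$

By (4) and concavity, $\sum_ae_a\le(1-\rho)n+(4n/d)\log(1+4Nd)$. Multiplying by $d/s$ finishes the proof. $\square$

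### A.3 Part 3: The surplus that queries can find

Let $y_u$ be a most likely next symbol at $u$ under $Q$, and put

$$\beta_u=Q_u(uy_u)-\tfrac13\in[0,\tfrac23],\qquad \phi_u=\tfrac13-\mathbb 1\{\theta_u=y_u\}.$$

Given $Z$, the variables $\phi_u$ are independent, with mean 0 and variance $2/9$.

Call $u$ *counted* if it is live and heavy, its root is a prefix of $W$, and its depth is not crowded. This is determined by $Z$, $W$ and the values of $\theta$ at smaller depths. At most $B$ nodes are counted at each depth. Define

$$T=\sum_{u\text{ counted}}\phi_u.$$

**Lemma A.3.** $\mathsf ET\le\frac73\,n\sqrt{N/d}$.

*Proof.* Changing $\theta_u$ does not affect the event that $u$ is counted and not queried. Unqueried nodes therefore contribute zero to $\mathsf ET$.

Put $X_u=\phi_u\mathbb 1\{u\text{ is live, heavy and queried}\}$. Consider two distinct nodes that are both queried. Just before the later query, every factor of $X_uX_{u'}$ is known except the new value of $\phi$, whose conditional mean is zero. Hence

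$$\mathsf EX_uX_{u'}=0\quad(u\ne u'),\qquad \mathsf EX_u^2\le\tfrac29\,\mathsf P\{u\text{ queried}\}.$$

For a root $v$, let $X(v,t)$ be the sum of $X_u$ over its extensions of depth $t$, and let $X(v)=\sum_{t\in[a,b)}X(v,t)$. Then

$$\mathsf ET=\sum_a\mathsf EX(W_{[a]})-\sum_a\sum_{t\in[a,b)}\mathsf E\big[\mathbb 1\{t\text{ crowded}\}X(W_{[a]},t)\big].$$

By orthogonality,

$$\mathsf E|X(W_{[a]})|\le\Big(\sum_{|v|=a}\mathsf EX(v)^2\Big)^{1/2}\le\sqrt{2q_a/9}.$$

By (4) and Cauchy–Schwarz, the first sum is at most $\frac43n\sqrt{N/d}$. The second sum has absolute value at most

$$\Big(\sum_t\mathsf P\{t\text{ crowded}\}\Big)^{1/2}\Big(\sum_{v,t}\mathsf EX(v,t)^2\Big)^{1/2}\le\sqrt{\frac nd}\sqrt{\frac{8Nn}9}\le n\sqrt{N/d}.\qquad\square$$

### A.4 Part 4: The surplus that privacy requires

**Lemma A.4.** $\displaystyle\frac{\mathsf ET}n\ge\frac\rho{10}-\frac\eta3-\frac1{3d}-\sqrt{2^{-\lambda}B}$.

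*Proof.* Let $P$ be the actual law of $(Z,W,\theta)$, and let $P^*=P_{Z,W}P_{\theta\mid W}$. Then

$$\mathrm{KL}(P\|P^*)=I(\theta;Z\mid W)\le2^{-\lambda}n.$$

Distortion-freeness determines $P_{\theta\mid W}$. Under $P^*$, given $(Z,W)$, the variables $\theta_u$ are independent. They are uniform off the output path, and at $u=W_{[t]}$ they are uniform on the two symbols other than $W_{t+1}$. Thus $\phi_u$ has mean zero off the path, while at $W_{[t]}$ its mean is

$$c_t=\tfrac12\left(\mathbb 1\{W_{t+1}=y_{W_{[t]}}\}-\tfrac13\right)\le\tfrac13.$$

Let $V=\sum_tc_t\mathbb 1\{W_{[t]}\text{ counted}\}$. Reveal $\theta$ in order of depth. Each depth contributes to $V-T$ at most $B$ conditionally independent centered terms, each with a range of length 1. Hoeffding's lemma gives

$$\mathsf E^*e^{x(V-T)}\le e^{x^2nB/8}.$$

Apply the Donsker–Varadhan inequality $\mathsf Ef\le(\ln2)\mathrm{KL}(P\|P^*)+\ln\mathsf E^*e^f$ with $f=x(V-T)$. Optimizing over $x>0$ yields

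$$\mathsf E(V-T)\le n\sqrt{2^{-\lambda}B}. \tag{5}$$

It remains to bound $\mathsf EV$. Since $W$ is uniform,

$$\rho n\le I(Z;W)=\sum_t\mathsf E\log\big(3Q_{W_{[t]}}(W_{[t+1]})\big)\le\sum_t\mathsf E\log(1+3\beta_{W_{[t]}})\le5\sum_t\mathsf E\beta_{W_{[t]}}.$$

We have $\mathsf E[c_t\mid Z,W_{[t]}]=\beta_{W_{[t]}}/2$, so $\sum_t\mathsf Ec_t\ge\rho n/10$. A prefix of $W$ goes uncounted only if it is not heavy or its depth is crowded. Each omission loses at most $1/3$, so Lemma A.2 gives

$$\mathsf EV\ge\frac{\rho n}{10}-\frac{\eta n}3-\frac n{3d}.$$

Combining this with (5) proves the lemma. $\square$

### A.5 Part 5: Proof of Theorem 3.2

Since $N\ge1$, Lemmas A.3 and A.4 imply

$$\frac\rho{10}\le3\sqrt{\frac Nd}+\frac\eta3+2d\sqrt{N2^{s-\lambda}}. \tag{6}$$

If $\lambda\rho^2<1$, then $\rho<1/2$ and the theorem follows from $N\ge1$. Otherwise $\rho\ge\lambda^{-1/2}$. Take

$$s=\lambda/2,\qquad d=\left\lfloor\frac\lambda{100(1-\rho)}\right\rfloor.$$

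If $N>d$ we are done, so assume $N\le d$.

For large $C_0$, we have $\log d\le\log\lambda+\lambda/C_0\le\lambda/1000$. The last term of (6) is then at most $2d^{3/2}2^{-\lambda/4}\le\rho/100$. We also have $\eta\le\rho/10$, by the following two cases.

- If $\rho\le1/2$, then $d\le\lambda/50$ and $\eta\le2^{-\lambda/4}$.
- If $\rho>1/2$, then $\eta\le\frac1{50}+\frac{8\log(1+4d^2)}\lambda\le\frac1{20}$.

Thus (6) gives $3\sqrt{N/d}\ge\rho/20$, that is, $N\ge d\rho^2/3600$. Together with $N\ge1$, this proves the theorem. $\square$

### A.6 Part 6: The lower bounds in Theorem 2.4

Put $n=\lfloor\zeta L\rfloor$. Let token $t$ encode the ternary symbols numbered $\lfloor\zeta(t-1)\rfloor+1,\dots,\lfloor\zeta t\rfloor$, using a fixed token when this range is empty. In a queried prefix, read any invalid token as a fixed valid one.

Any $k$ consecutive tokens contain at least $\zeta k-1$ symbols, so these models lie in $\mathcal P(\zeta,2)$. One call is simulated by at most $3^{\lceil\zeta\rceil}$ ternary queries.

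For a binary vocabulary and $\zeta\le1/2$, write symbol $i$ in positions $\lceil i/\zeta\rceil-1$ and $\lceil i/\zeta\rceil$, with zeros elsewhere. Any $k$ consecutive tokens contain at least $\zeta k-2$ complete symbols, so $\kappa=4$ suffices.

Now take a scheme satisfying (a). Let $H_2$ be the binary entropy function. By (2),

$$H_2(2^{-\lambda})\le2^{1-\lambda/2}\le(1-r)/2.$$

Fano's inequality, applied to each bit, gives $H(M\mid K,W)\le mH_2(2^{-\lambda})$. Hence

$$I(K,M;W)\ge m\,\frac{1+r}2\ge\rho n,\qquad \rho:=\frac{r(1+r)}2.$$

Here $\rho\ge r/2$ and $1-r\le1-\rho\le\frac32(1-r)$. Since $I(K,M;W)\le n\log3$, we also get $m\le4n$.

Under (b), the leakage is at most $2^{-\lambda}L$. Under the fixed-key condition,

$$I(\theta;K,M\mid W)\le I(K;W\mid\theta)+H(M\mid K,W)\le2^{-\lambda}L+8n2^{-\lambda/2},$$

because $I(K;W\mid\theta)$ is the average fixed-key distortion. In both cases, the leakage is at most $2^{-\lambda/3}n$ for large $C$. Theorem 3.2, with $\lambda/3$ in place of $\lambda$, completes the proof. $\square$

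## Appendix B. Prompt-Private Multi-Bit Watermarking

By (2), we may assume that $\Lambda$ exceeds any given constant depending on $\zeta$ and $\kappa$, and that $2^\Lambda\ge\kappa J'$. In particular,

$$J+3\Lambda\le\zeta\ell\le J+4\Lambda.$$

The choice of $J$ gives $J/(\zeta\ell)\ge2r/(1+r)$, and (2) gives $\ell/L\le(1-r)/2$. Therefore $m=J\lfloor L/\ell\rfloor\ge r\zeta L$.

In Parts 1–4, fix a block $b$, its message bits and the preceding text. Its labels $F=F_b$ are independent of that text. For $x\in\mathcal V^\ell$, define

$$g_0(x)=2^J\,\mathbb 1\{F(j,x_{[t_j]})=M_{b,j}\text{ for all }j\}.$$

This function has mean 1 over the labels, and also over uniform message bits.

### B.1 Part 1: Distortion-freeness

**Lemma B.1.** *For every model and every $x\in\mathcal V^\ell$, the following hold.*

1. *Given the earlier trials and the chunk $R=x_{[t_0]}$, and averaging over unread labels, a trial outputs $x$ with probability $p(x)/(32\,p(R))$.*
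2. *For fixed labels, a trial applies all $J$ tests and outputs $x$ with probability at most $p(x)g_0(x)/32$.*
3. *For fixed labels and earlier trials, a trial outputs $x$ with probability at most $2^Jp(x)$.*

*Proof.* Follow the weight of the current prefix of $x$, taking it to be zero when that prefix is absent. A merge preserves its conditional expectation. An extension multiplies it by the probability of the next token. A test is either skipped or multiplies it by

$$2\cdot\mathbb 1\{F(j,x_{[t_j]})=M_{b,j}\}.$$

A trial reads each label at most once, and trials with distinct chunks read disjoint sets of labels. Blind trials read none. In statement 1, the test factor therefore has conditional mean 1. Statement 2 follows by also setting the weight to zero whenever a test is skipped. Statement 3 follows because each test factor is at most 2. $\square$

By statement 1, each trial outputs $x$ with conditional probability $p(x)/32$. The fallback also has law $p$. Thus every block has the correct conditional law, and the scheme is exactly distortion-free. The expected number of trials per block is at most 32.

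### B.2 Part 2: The total weight

From now on, assume (1).

**Lemma B.2.** *In a trial that is not blind, let $i^*$ be the final level. Conditionally on the earlier trials and on $R$,*

$$\mathsf P\{S\text{ ever exceeds }16\}\le2^{-\Lambda},\qquad \mathsf E\,256^{i^*}=O(1),$$

*with an absolute constant.*

*Proof.* Consider a particle just before test $j$. Suppose that the last merge in its ancestry occurred at depth $t$, on the way to checkpoint $k\le j$, at level $i_k$. Its weight just after that merge was less than $2\tau$. By (1), its present weight is at most

$$\frac{2\cdot2^{\zeta(t_k-t)}}{256^{i_k}\mu}\cdot\kappa2^{-\zeta(t_j-t)}\cdot2^{j-k}\le\frac2{J'}\,256^{-i_k}\,2^{-\gamma(j-k)}. \tag{7}$$

Here we used $\zeta(t_j-t_k)\ge(j-k)(1+\gamma)-\zeta$. If the particle was never merged, its weight is at most $\kappa2^{-\Lambda-\gamma j}$. Then the final bound in (7) holds with $k=i_k=0$. In particular, all weights at tests are at most $2/J'$.

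Let $S_j$ be the total weight after checkpoint $j$. An applied test changes the total by $\sum_u\pm\nu(u)$, with fresh independent fair signs. Put $\sigma_j^2=\sum_u\nu(u)^2$ for an applied test, and $\sigma_j^2=0$ otherwise. Since tests require $S\le16$, we have $\sigma_j^2\le32/J'$.

Suppose that the level is at least $i$ after checkpoint $j_0$. By (7), every weight at a later test $j$ is at most

$$\frac2{J'}\max\{256^{-i},\,2^{-\gamma(j-j_0)}\}.$$

Using $2^\gamma-1\ge\gamma\ln2$ and $\gamma=\Lambda/J$, we obtain the deterministic bound

$$\sum_{j>j_0}\sigma_j^2\le\frac{32}{J'}\left(J\,256^{-i}+\frac1{2^\gamma-1}\right)\le32\left(256^{-i}+\frac{3}{2\Lambda}\right)=:v_i.$$

The maximal Azuma–Hoeffding inequality, applied from a stopping time $j_0$, now gives

$$\mathsf P\Big\{\max_{j\ge j_0}(S_j-S_{j_0})\ge z\ \Big|\ \text{history through }j_0\Big\}\le e^{-z^2/(2v_i)}. \tag{8}$$

When $S$ first exceeds 2, it is at most 4 and the level becomes $i_{\max}$. Since $v_{i_{\max}}\le80/\Lambda$, the probability of later exceeding 16 is at most $e^{-144\Lambda/160}\le2^{-\Lambda}$. This proves the first claim.

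For the second claim, let $1\le i<i_{\max}$. Then $256^i<\Lambda\le J'^2$ and $v_i\le80\cdot256^{-i}$. The thresholds for levels $i$ and $i+1$ differ by $2^{-i-1}$. Reaching level $i+1$ therefore requires one of two events.

- A single test increases $S$ by more than $2^{-i-2}$. Since $4^{-i}\ge J'^{-1/2}$, Hoeffding's inequality bounds the probability by $J'e^{-\sqrt{J'}/1024}$.
- After the level first becomes at least $i$, the total rises by another $2^{-i-2}$. By (8), the probability is at most $e^{-64^i/2560}$.

Using $\sum_{i\le i_{\max}}256^i\le512\Lambda\le512J'^2$, we conclude that

$$\mathsf E\,256^{i^*}\le256+\sum_{i\ge1}256^{i+1}e^{-64^i/2560}+512J'^3e^{-\sqrt{J'}/1024}=O(1).\qquad\square$$

### B.3 Part 3: The number of calls

After merging, at most one particle has weight below $\tau$. Hence there are at most $1+32/\tau$ particles. Summing over depths, a trial makes at most

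$$\ell+32\mu\,256^{i^*}J\sum_{k\ge1}2^{-\zeta k}$$

calls. A blind trial has $i^*=0$. By Lemma B.2 and the bound on the expected number of trials, a block costs $O(\ell+JJ')=O(\ell+J^2+\Lambda)$ calls in expectation. The constants now depend on $\zeta$ and $\kappa$. Dividing by $\ell$ gives

$$O\left(1+\frac{J^2}{J+\Lambda}\right)=O\left(1+\frac{\lambda r^2}{1-r}\right),$$

which proves statement 1 of Theorem 4.1.

### B.4 Part 4: Decoding and the output law

Every chunk has probability at most $\pi=\kappa2^{-\Lambda}$. Call the block *good* if none of its trials is blind and its output comes from a trial that applied all $J$ tests. A good block is decoded correctly.

A block fails to be good only if a chunk repeats, a total weight exceeds 16, or all trials reject. Therefore

$$\mathsf P\{\text{not good}\}\le\tfrac12(32\Lambda)^2\pi+32\Lambda2^{-\Lambda}+e^{-\Lambda}\le(32\Lambda)^2\pi. \tag{9}$$

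This is at most $2^{-\lambda}$, which proves statement 2.

For fixed labels, let $A$ be the acceptance probability of one non-blind trial. Write $A=\sum_Rp(R)A_R$, where $A_R$ is the acceptance probability given the chunk $R$. As functions of the labels, the $A_R$ are independent, lie in $[0,1]$, and have mean $1/32$ by Lemma B.1. Thus $\mathsf{Var}A\le\pi/32$ and

$$\mathsf E(1-32A)_+\le\sqrt{32\pi}. \tag{10}$$

Let $P_F(x)$ be the output law for fixed labels, and let $G_F(x)$ be the probability that the block is good and equals $x$. Couple the encoder to an independent sequence of non-blind trials, so that the two agree until a chunk repeats. For $A>0$, Lemma B.1(2) gives

$$G_F(x)\le\sum_{k\ge0}(1-A)^k\frac{p(x)g_0(x)}{32}=\frac{p(x)g_0(x)}{32A}.$$

Hence $G_F-pg_0\le(1-32A)G_F$, which also holds when $A=0$. With (9) and (10), this yields

$$\mathsf E_F\sum_x\big(P_F(x)-p(x)g_0(x)\big)_+\le(32\Lambda)^2\pi+\sqrt{32\pi}\le\varepsilon:=2^{-\Lambda/3}. \tag{11}$$

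To pass to relative entropy, put $g_b=(1-\varepsilon)g_0+\varepsilon$ and $f=P_F/p$ on the support of $p$. Lemma B.1(3) gives $f\le32\Lambda2^J+1$. Whenever $f\ge g_b$,

$$f\log\frac f{g_b}\le(f-g_b)\left(\log\frac f{g_b}+\log e\right)\le(f-g_b)(J+\Lambda).$$

When $f<g_b$, the left side is nonpositive. Moreover, $(f-g_b)_+\le(f-g_0)_++\varepsilon g_0$. By (11),

$$\mathsf E_F\sum_xP_F(x)\log\frac{P_F(x)}{p(x)g_b(x)}\le2\varepsilon(J+\Lambda)\le2\varepsilon\zeta\ell\le2^{-\lambda}\ell. \tag{12}$$

Finally, define $g=\prod_bg_b$. Different blocks use independent labels and separate message bits, so $g$ satisfies both normalizations. The logarithm in (3) is a sum over blocks. Each term satisfies (12) conditionally on the preceding text, and summing proves (3). This completes the proof of Theorem 4.1. $\square$

### B.5 Part 5: Proof of Corollary 4.2

Let $\alpha$, $M$ and $W$ now denote the $q$-tuples of prompts, messages and texts. Consider the reference law

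$$P^\circ(\alpha,K,M,W)=P(\alpha)P(K)P(M)\prod_{j=1}^qp_{\alpha_j}(W_j)\,g(K,M_j,W_j).$$

It is a probability law because $g$ has mean 1 over each message. Summing (3) gives $\mathrm{KL}(P\|P^\circ)\le q2^{-\lambda}L$.

Summing out the messages in $P^\circ$ leaves $P(\alpha)P(K)\prod_jp_{\alpha_j}(W_j)$. Data processing therefore bounds the fixed-key distortion.

Under $P^\circ$, the law of $(K,M)$ given $(\alpha,W)$ does not depend on $\alpha$. Hence

$$I(\alpha;K,M\mid W)\le\mathsf E\,\mathrm{KL}\big(P_{K,M\mid\alpha,W}\,\|\,P^\circ_{K,M\mid W}\big)\le\mathrm{KL}(P\|P^\circ).$$

For the last assertion, distortion-freeness gives

$$P(K\mid\alpha,M,W)=P(K)\,\frac{P_{p_\alpha}(W\mid K,M)}{p_\alpha(W)}.$$

The function $P(K)g(K,M,W)$ is a probability law on keys that does not depend on $\alpha$. The expected divergence of the posterior from this law is at least $I(\alpha;K\mid W,M)$. By (3), it is at most $2^{-\lambda}L$. $\square$
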